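# Selection Errors of Automatic Relevance Determination with Correlated Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Rudy and Sapsis computed the false positive and false negative rates of automatic relevance determination (ARD) for orthogonal features. We extend their result to every design of full column rank, in finite samples and simultaneously for all fixed points of the algorithm. The selected terms agree with independent thresholding decisions up to an error governed by the partial correlations of the features. Ordinary correlations enter only through a constant. For $d$ equicorrelated features with any fixed correlation in $[0,1)$, the orthogonal formulas hold at low noise with error $O(d^{-1/2})$. At other noise levels they hold after an explicit shift. We show that the order of the error is optimal. For maximizers of the evidence we also give lower bounds on the number of false positives which do not require small partial correlations.

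## 1 Introduction

Automatic relevance determination assigns a prior variance to each coefficient of a linear model and fits these variances by maximizing the evidence [9, 12]. Terms with fitted variance zero are discarded. When the purpose of the regression is to find the active terms, we need to know how often this decision is wrong.

Rudy and Sapsis [8] answered this question for orthogonal features. Suppose the $i$th feature has squared norm $\rho_i$ and coefficient $\xi_i$, and the noise variance $\sigma^2$ is inflated by a factor $\alpha$. The feature is then discarded with probability $F(\sqrt{\rho_i}\,\xi_i/\sigma)$, where

$$
F(t)=\frac12\left(\operatorname{erf}\frac{t+\sqrt\alpha}{\sqrt2}-\operatorname{erf}\frac{t-\sqrt\alpha}{\sqrt2}\right). \tag{1}
$$

The false positive rate is thus $1-\operatorname{erf}(\sqrt{\alpha/2})$ at every noise level, or about 31.7 percent for standard ARD. They left the analysis of correlated features open.

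Orthogonal designs are also studied in [2, 14], and Faul and Tipping [4] found the threshold for one variance when the others are held fixed. Wipf [11] showed that ARD can compensate for correlated columns in noiseless recovery. Recently, Xiao and Slock [13] derived an asymptotic scalar law for underdetermined designs with independent Gaussian entries. Their result concerns a selected branch of stationary points, along which bounded variances, a uniformly positive Hessian and few changes of support are assumed. We know of no earlier result that gives the selection probabilities for a fixed, strongly correlated design.

Our main result, Theorem 1, gives these probabilities with no assumption on the fixed point. In its simplest form, $\rho_i$ becomes the squared distance of feature $i$ from the span of the others. Let $k$ be the sum of the squared partial correlations. As $\sigma\to0$, formula (1) holds on average over any $n$ features with error $C\sqrt{k/n}$, where $C$ has no explicit dependence on the dimensions. A second form covers all signals and noise levels, and is exactly the result of [8] for orthogonal features. The gain is that $k$ can stay bounded while every pair of features is highly correlated and the condition number diverges.

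Section 2 fixes notation. Section 3 derives the main result for the two regularization based methods of [8]. Section 4 gives lower bounds for maximizers of the evidence. Section 5 shows that the error bounds are sharp, and Section 6 contains examples. Limitations are discussed in Section 7.

## 2 Setup

We observe

$$
y=\Theta\xi+\nu,\qquad \nu\sim\mathcal N(0,\sigma^2I_m),
$$

where $\xi\in\mathbb R^d$ is fixed and $\Theta\in\mathbb R^{m\times d}$ is a fixed matrix of rank $d$ with columns $\Theta_i$. Let $\alpha\ge1$ and $a=\sqrt\alpha$. For $\gamma\ge0$ put $\Gamma=\operatorname{diag}(\gamma)$ and

$$
\Sigma_y=\alpha\sigma^2I+\Theta\Gamma\Theta^T,\qquad L(\gamma)=\log|\Sigma_y|+y^T\Sigma_y^{-1}y.
$$

ARD with variance inflation (ARDvi) iterates

$$
c_i=\Theta_i^T\Sigma_y^{-1}\Theta_i,\qquad
\xi^*=\arg\min_{\xi'}\Big\{\|y-\Theta\xi'\|^2+2\alpha\sigma^2\sum_i\sqrt{c_i}\,|\xi_i'|\Big\},\qquad
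\gamma_i=\frac{|\xi_i^*|}{\sqrt{c_i}}.
$$

Standard ARD is the case $\alpha=1$. The optimality conditions of the middle step show that, at a fixed point, $\xi^*=\Gamma\Theta^T\Sigma_y^{-1}y$ and

$$
(\Theta_i^T\Sigma_y^{-1}y)^2\le c_i,\quad\text{with equality if }\gamma_i>0. \tag{2}
$$

These are also the Karush–Kuhn–Tucker conditions for $L$. They have a solution because $L$ is coercive, and they may have several. The symbol $\sup_\gamma$ denotes a supremum over all solutions for the observed $y$.

Choose any positive numbers $\rho_1,\dots,\rho_d$ and define

$$
G=\operatorname{diag}(\rho)^{-1/2}\,\Theta^T\Theta\,\operatorname{diag}(\rho)^{-1/2},\qquad V=G^{-1},\qquad K=I-V,
$$

$$
k=\|K\|_F^2,\qquad g=\max\big\{\|V\|,\ \max_iG_{ii}\big\}. \tag{3}
$$

Here $\|\cdot\|$ is the Euclidean or operator norm. We have $g\ge1$, $K\preceq I$ and $\|K\|\le g$.

We call $\rho_i=1/[(\Theta^T\Theta)^{-1}]_{ii}$ the *canonical choice*. For this choice $V_{ii}=1$, the numbers $-V_{ij}$ are the partial correlations of the features, and $k=\sum_{i\ne j}V_{ij}^2$. For orthogonal features it gives $\rho_i=\|\Theta_i\|^2$ and $k=0$.

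We measure coefficients in noise units, writing $\beta_i=\sqrt{\rho_i}\,\xi_i/\sigma$ and $\beta_i^*=\sqrt{\rho_i}\,\xi_i^*/\sigma$. In these units the least squares estimate is

$$
z=\beta+V^{1/2}w,\qquad w\sim\mathcal N(0,I_d).
$$

Except in Section 4, we also replace $\gamma_i$ by $\rho_i\gamma_i/(\alpha\sigma^2)$. With $M=(V+\Gamma)^{-1}$ and $r=Mz$, the fixed point conditions become

$$
\beta^*=\Gamma r,\qquad r_i^2\le\alpha M_{ii},\quad\text{with equality if }\gamma_i>0. \tag{4}
$$

Throughout, $Z$ is a standard normal variable with density $\phi$, and scalar functions act on vectors entrywise. The letters $C$ and $C_1$ denote constants bounded by $e^{C_0\alpha g}$ for an absolute constant $C_0$. The value of $C$ may change from line to line.

## 3 Regularization Based Methods

### 3.1 Variance Inflation

We first write (4) as a perturbation of the orthogonal problem. Let $N=(I+\Gamma)^{-1}$. Since $M^{-1}=N^{-1}-K$, two uses of the resolvent identity give $M=N+N(K+KMK)N$. Define

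$$
x=(I+\Gamma)r=z+Kr,\qquad P=KMK,\qquad p_i=P_{ii},\qquad q_i=K_{ii}+p_i.
$$

Then $M_{ii}=(1+\gamma_i+q_i)/(1+\gamma_i)^2$, and (4) reads

$$
1+\gamma_i=\max\{1,\ x_i^2/\alpha-q_i\}. \tag{5}
$$

The other features therefore act on coordinate $i$ in two ways. They move the statistic by $(Kr)_i$, and they move the threshold through $q_i$.

From $M\preceq G$ we obtain $0\preceq P\preceq KGK=G-2I+V$. Consequently,

$$
0\le p_i\le2g,\qquad q_i\le g-1,\qquad \operatorname{tr}(VPV)\le\operatorname{tr}(K^2V)\le gk. \tag{6}
$$

The sum of the $p_i$ can be of order $d$ even if $k<1$. It is small, however, on the features whose fitted variance is not small. We show in Appendix A that, for every $\gamma\ge0$,

$$
\sum_{i:\,\gamma_i\ge1}p_i\le18gk. \tag{7}
$$

The residual and the estimate in the orthogonal problem are given by

$$
h(t)=\frac{t}{\max\{1,t^2/\alpha\}},\qquad \eta(t)=t-h(t).
$$

The function $h$ is odd, with $|h(t)|\le\min\{a,\alpha/|t|\}$ and $|h'(t)|\le\min\{1,\alpha/t^2\}$ almost everywhere. Its Gaussian average $\bar h(t)=\mathbb E\,h(t+Z)$ therefore satisfies

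$$
|\bar h'|\le1-c_\alpha,\qquad c_\alpha=\tfrac12\,\mathbb P(|Z|>\sqrt2\,a). \tag{8}
$$

By (5), the denominators of $r_i=x_i/(1+\gamma_i)$ and $h(x_i)$ are at least one and differ by at most $|q_i|$. This gives the first line below, and the other two follow directly from (5) and (6):

$$
\begin{gathered}
|r_i-h(x_i)|\le a|q_i|,\\
\gamma_i>0\ \text{ if }\ |x_i|>a+a|q_i|,\qquad \gamma_i=0\ \text{ if }\ |x_i|<a-a|q_i|,\\
\gamma_i\ge1\ \text{ if }\ |x_i|\ge2a\sqrt g.
\end{gathered} \tag{9}
$$

#### 3.1.1 Distance from a coordinatewise rule

We compare $x$ with $X=b+w$, where $b$ is a deterministic vector, so that the entries of $X$ are independent. Put

$$
k_b=k+\|b-\beta-K\bar h(b)\|^2.
$$

We will choose $b$ so that, for some $1\le\Lambda\le C$,

$$
\|s\|\le\Lambda\,\big\|s-K\big(\bar h(b+s)-\bar h(b)\big)\big\|\qquad\text{for all }s\in\mathbb R^d. \tag{10}
$$

Two such choices are given in Section 3.1.2.

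Let $u=r-h(X)$. Then

$$
x-X=Ku+\zeta,\qquad
\zeta=(V^{1/2}-I)w+K\big(h(X)-\bar h(b)\big)+\big(\beta+K\bar h(b)-b\big). \tag{11}
$$

The vector $\zeta$ does not depend on the fixed point. Since $(V^{1/2}-I)^2\preceq K^2$ and $\operatorname{Var}h(X_i)\le1$, we have $\mathbb E\|\zeta\|^2\le4k_b$.

The quantities $u$ and $T=\operatorname{tr}P$ do depend on the fixed point, so we need a uniform estimate. Let $\psi_1,\dots,\psi_d:\mathbb R^2\to\mathbb R$ be independent random functions that are $\ell$-Lipschitz and vanish at the origin. For $\epsilon>0$ set

$$
S=\sup_{u,v\in\mathbb R^d}\Big\{\sum_i(\psi_i-\mathbb E\psi_i)\big((Ku)_i,(Kv)_i\big)-\epsilon\|u\|^2-\epsilon\|v\|^2\Big\}\ge0.
$$

We prove in Appendix B that

$$
\mathbb ES\le\pi\ell^2k/\epsilon. \tag{12}
$$

The use of a quadratic offset follows [6]. We apply (12) twice, first to bound $\|u\|^2$ in terms of $T$ and then to bound $T$.

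*The residual.* Let $\Delta(s)=h(X+s)-h(X)$ and $\bar\Delta(s)=\bar h(b+s)-\bar h(b)$. Put

$$
A=K(\Delta-\bar\Delta)(Ku),\qquad e=u-\Delta(Ku).
$$

By (9) and (11), $|e_i|\le a|q_i|+|\zeta_i|$. Hence (6) gives $\|e\|^2\le C(k+T+\|\zeta\|^2)$. We also have $Ku-K\bar\Delta(Ku)=A+Ke$. Applying (10) to $s=Ku$ yields

$$
\|u\|\le\|Ku\|+\|e\|\le\Lambda\|A\|+(1+\Lambda g)\|e\|. \tag{13}
$$

To bound $A$, take $\epsilon=1/(8\Lambda^2)$ and $t_0=ag^2/\epsilon$. Let $[t]$ be the projection of $t$ onto $[-t_0,t_0]$, and use (12) with $\psi_i(s,t)=\Delta_i(s)[t]$. These functions are $(t_0+2a)$-Lipschitz, so the corresponding supremum $S_1$ has $\mathbb ES_1\le Ck$. Since $|t-[t]|\le t^2/(4t_0)$ and $|\Delta_i-\bar\Delta_i|\le4a$, every $v$ satisfies

$$
v^TA=\sum_i(Kv)_i\,(\Delta_i-\bar\Delta_i)\big((Ku)_i\big)\le\epsilon\|u\|^2+2\epsilon\|v\|^2+S_1.
$$

Taking $v=A$ gives $\|A\|^2\le2\epsilon\|u\|^2+2S_1$, and so $\Lambda\|A\|\le\|u\|/2+\Lambda\sqrt{2S_1}$. Substituting into (13), we find

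$$
\|u\|^2\le C_1\big(k+T+\|\zeta\|^2+S_1\big). \tag{14}
$$

*The thresholds.* Noise makes $\gamma_i\ge1$ for a positive fraction of the features. We show that these features are representative enough for (7) to control all of $T$. A related principle is used in [3] to estimate leverage scores from a uniform sample. Here the sample depends on the fixed point.

Define

$$
\chi(t)=\min\{1,(|t|-2a\sqrt g)_+\},\qquad \tau(t)=\min\{1,t^2\},\qquad \pi_0=\mathbb P(|Z|>2a\sqrt g+1).
$$

Then $1/\pi_0\le C$, and $\mathbb E\chi(X_i+s)\ge\pi_0$ for every $s$. Write $\chi_i=\chi(X_i+(Ku)_i)$. Since $\chi_i\le\chi(x_i)+|\zeta_i|$, equations (6), (7) and (9) give

$$
\sum_i\chi_ip_i\le18gk+\|\zeta\|\sqrt{2gT}. \tag{15}
$$

Use (12) with the 3-Lipschitz functions $\psi_i(s,t)=-\chi(X_i+s)\tau(t)$ and with $\epsilon=\pi_0/(32g(1+C_1))$. The supremum $S_2$ has $\mathbb ES_2\le Ck$, and every $v$ satisfies

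$$
\pi_0\sum_i\tau\big((Kv)_i\big)\le\sum_i\chi_i\,\tau\big((Kv)_i\big)+\epsilon\|u\|^2+\epsilon\|v\|^2+S_2. \tag{16}
$$

Now hold the data and $\gamma$ fixed, and average (16) over $v\sim\mathcal N(0,P)$. We have $\mathbb E_v\|v\|^2=T$, and (6) gives $\mathbb E_v\|Vv\|^2\le gk$. Since $\mathbb E\tau(Z)=1-2\phi(1)>1/2$, we also have

$$
\frac{p_i}{4g}\le\frac{\min\{p_i,1\}}2\le\mathbb E_v\tau(v_i)\le p_i.
$$

Using $v=Kv+Vv$ and $\tau(s+t)\le2\tau(s)+2t^2$, we obtain

$$
\mathbb E_v\sum_i\tau\big((Kv)_i\big)\ge\frac T{8g}-gk,\qquad
\mathbb E_v\sum_i\chi_i\tau\big((Kv)_i\big)\le2\sum_i\chi_ip_i+2gk.
$$

With (15) and (16), these imply

$$
\frac{\pi_0T}{8g}\le39gk+2\|\zeta\|\sqrt{2gT}+\epsilon(\|u\|^2+T)+S_2.
$$

Insert (14), and bound the square root term by $\pi_0T/(32g)+C\|\zeta\|^2$. The terms in $T$ on the right then total at most half of the left side. Thus $T+\|u\|^2\le C(k+\|\zeta\|^2+S_1+S_2)$ at every fixed point, and

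$$
\mathbb E\sup_\gamma\big(T+\|u\|^2\big)\le Ck_b. \tag{17}
$$

Because $\beta^*=x-r$, we have $\beta^*-\eta(X)=Ku+\zeta-u$. Therefore

$$
\mathbb E\sup_\gamma\|\beta^*-\eta(X)\|^2\le Ck_b. \tag{18}
$$

#### 3.1.2 Sparsity properties of ARDvi for correlated features

Fix a set $J$ of $n\ge1$ features. We count the indices $i\in J$ at which the decisions $\gamma_i>0$ and $|X_i|>a$ disagree. If $k_b=0$, then $x=X$ and $q=0$, so there are none. Otherwise put $t=\sqrt{k_b/n}$ and $D_i=\big||X_i|-a\big|$. The density of $D_i$ is at most $4\phi(0)<2$.

By (9) and (11), a disagreement at $i$ implies

$$
D_i\le ap_i+|(Ku)_i|+\big(|\zeta_i|+a|K_{ii}|\big).
$$

One of the following four cases must then hold.

1. $D_i\le t$. The expected number of such $i\in J$ is at most $2nt$.

2. $t<D_i\le3ap_i$. There are at most $3aT/t$ such indices.

3. $t<D_i\le3|(Ku)_i|$. For $i\in J$ let
$$
\psi_i(s)=\mathbf 1\{D_i>t\}\min\{1,(3|s|+t-D_i)_+/t\},
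$$
and let $\psi_i=0$ otherwise. These functions are $(3/t)$-Lipschitz, vanish at zero, and satisfy $\mathbb E\psi_i(s)\le6|s|$. By (12) with $\epsilon=1/t$, the number of indices in this case is at most
$$
\sum_i\psi_i\big((Ku)_i\big)\le6g\sqrt n\,\|u\|+\|u\|^2/t+S_3,\qquad \mathbb ES_3\le9\pi k/t.
$$

4. $D_i\le3(|\zeta_i|+a|K_{ii}|)$. Let $\kappa_i^2=(K^2)_{ii}$. Let $\zeta_i'$ be $\zeta_i$ with the centered term $(V^{1/2}-I)_{ii}w_i+K_{ii}(h(X_i)-\bar h(b_i))$ removed. Then $\zeta_i'$ is independent of $w_i$, $\mathbb E\zeta_i'^2\le\mathbb E\zeta_i^2$, and
$$
|\zeta_i|+a|K_{ii}|\le|\zeta_i'|+\kappa_i(|w_i|+3a).
$$
Condition on $\zeta_i'$ and split according to $j\le|w_i|<j+1$. The probability of this case is at most
$$
12\sum_{j\ge0}\phi(j)\big(\mathbb E|\zeta_i'|+\kappa_i(j+1+3a)\big)\le C\big(\mathbb E|\zeta_i'|+\kappa_i\big).
$$
By the Cauchy–Schwarz inequality, the sum over $J$ is at most $C\sqrt{k_bn}$.

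Cases 1 and 4 do not depend on the fixed point, and (17) controls the other two. Hence

$$
\mathbb E\sup_\gamma\#\big\{i\in J:\ \mathbf 1\{\gamma_i>0\}\ne\mathbf 1\{|X_i|>a\}\big\}\le C\sqrt{k_bn}. \tag{19}
$$

It remains to choose $b$. For a general design, let

$$
\omega=\sum_{i:\,\beta_i\ne0}\min\{\beta_i^2,\beta_i^{-2}\}.
$$

This measures how many coefficients are comparable with the noise. It is at most $\|\xi\|_0$, and it is $O(\sigma^2)$ as $\sigma\to0$. Let $b_i=\beta_i\mathbf 1\{|\beta_i|\ge R\}$ with $R=16ag^2/c_\alpha$. Appendix C shows that (10) holds with $\Lambda=4g/c_\alpha$, and that

$$
\|b-\beta\|^2\le C\omega,\qquad k_b\le C(k+\omega). \tag{20}
$$

Replacing $b$ by $\beta$ changes $\eta(b+w)$ by at most $2\|b-\beta\|$ in norm. It changes the $i$th decision with probability at most $|b_i-\beta_i|$, and these probabilities sum over $J$ to at most $C\sqrt{\omega n}$.

A second choice is available when $V\preceq2I$, which can always be arranged by decreasing $\rho$. In that case $\|K\|\le1$, so by (8) the equation

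$$
b=\beta+K\bar h(b) \tag{21}
$$

has a unique solution. For this solution $k_b=k$, and (10) holds with $\Lambda=1/c_\alpha$. We have proved the following.

**Theorem 1.** *Let $\Theta$ have full column rank, and let $\xi\in\mathbb R^d$, $\sigma>0$, $\alpha\ge1$ and $\rho>0$ be arbitrary. Define $k$ and $g$ by (3), and make either of the following choices.*

*(a) Take $b=\beta$ and $k_*=k+\omega$.*

*(b) If $\operatorname{diag}(\rho)\preceq2\Theta^T\Theta$, take the solution $b$ of (21) and $k_*=k$.*

*There is an absolute constant $C_0$ such that, with $C=e^{C_0\alpha g}$, the fixed points of ARDvi satisfy*

$$
\mathbb E\sup_\gamma\|\beta^*-\eta(b+w)\|^2\le Ck_* \tag{22}
$$

*and, for every nonempty set $J$ of features,*

$$
\mathbb E\sup_\gamma\#\big\{i\in J:\ \mathbf 1\{\xi_i^*\ne0\}\ne\mathbf 1\{|b_i+w_i|>\sqrt\alpha\}\big\}\le C\sqrt{k_*|J|}. \tag{23}
$$

*In particular, for every measurable choice of fixed point,*

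$$
\frac1{|J|}\sum_{i\in J}\big|\mathbb P(\xi_i^*=0)-F(b_i)\big|\le C\sqrt{\frac{k_*}{|J|}}. \tag{24}
$$

Taking $J$ to be the inactive or the active terms gives the false positive and false negative rates. For orthogonal features, part (b) has $K=0$ and $b=\beta$, and (24) is the result of [8] with no error.

The shift in part (b) can be omitted when the coefficients have independent symmetric signs. Indeed, (8) gives $\|b-\beta\|\le\|K\bar h(\beta)\|/c_\alpha$. Since $\bar h$ is odd and bounded by $a$, the average of $\|K\bar h(\beta)\|^2$ over the signs is at most $\alpha k$. Under the hypothesis of (b), the theorem therefore holds on average over the signs with $b=\beta$ and $k_*=k$, at every noise level.

### 3.2 Hierarchical Priors

The second method analyzed in [8], ARDr, takes $\alpha=1$ and adds $\lambda\sum_i\gamma_i$ to the loss in the original units, with $\lambda\ge0$. This adds $\lambda$ to each $c_i$. With $\lambda_i=\lambda\sigma^2/\rho_i$, the inequality in (4) becomes $r_i^2\le M_{ii}+\lambda_i$.

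Let $n_i(t)$ be the least $n\ge1$ for which $n+\lambda_in^2\ge t$. Equation (5) becomes $1+\gamma_i=n_i(x_i^2-q_i)$. Define

$$
h_i(t)=t/n_i(t^2),\qquad a_i=\sqrt{1+\lambda_i},\qquad a=\max_ia_i.
$$

Then $|h_i|\le a_i$, and $h_i(t)=t$ for $|t|\le a_i$. For $|t|>a_i$, differentiation gives $h_i'(t)=-1/(n_i+2\lambda_in_i^2)$, so $|h_i'(t)|\le t^{-2}$. Thus $h_i$ is 1-Lipschitz and (8) holds.

The first line of (9) holds because $n_i$ is 1-Lipschitz. The second holds with thresholds $a_i\pm a|q_i|$, because $\gamma_i>0$ exactly when $x_i^2>a_i^2+q_i$. The third holds because $4a^2g\ge g+1+4\lambda_i$. The proof of Theorem 1(b) used no other properties of $h$, so it applies with $D_i=\big||X_i|-a_i\big|$.

**Corollary 2.** *Suppose $\operatorname{diag}(\rho)\preceq2\Theta^T\Theta$. Then Theorem 1(b) holds for ARDr, with $h_i$ in place of $h$ in coordinate $i$, with the threshold $\sqrt{1+\lambda\sigma^2/\rho_i}$ in place of $\sqrt\alpha$ in (1) and (23), and with $C=e^{C_0a^2g}$.*

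For orthogonal features this recovers the ARDr rates of [8].

## 4 Lower Bounds for Evidence Maximizers

The bound (24) is informative when $k_*$ is small compared with $|J|$. For global minimizers of $L$, we can bound the false positives from below without this condition. We return to the original units.

Fix a set $J$, and let $\gamma^-$ be a measurably chosen minimizer of the loss with the columns in $J$ removed. If some global minimizer of the full loss vanishes on $J$, the two minimum values agree. Then $\gamma^-$, extended by zero, is also a global minimizer, and it must satisfy (2) for all $i\in J$. This type of argument is familiar from sampling lemmas in geometric optimization [5]. We use it in two settings.

*Fixed features.* Let $\Pi$ project onto the span of the columns outside $J$. The reduced loss depends on $(I-\Pi)y$ only through an additive constant, so we may take $\gamma^-$ to be a function of $\Pi\nu$. At $\gamma^-$,

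$$
\alpha\sigma^2\,\Theta_i^T\Sigma_y^{-1}y=W_i+(\text{a function of }\Pi\nu),\qquad W_i=\Theta_i^T(I-\Pi)\nu.
$$

Also $c_i\le\|\Theta_i\|^2/(\alpha\sigma^2)$. Given $\Pi\nu$, condition (2) therefore confines each $W_i$, $i\in J$, to a fixed interval of length $2a\sigma\|\Theta_i\|$.

The vector $(W_i)_{i\in J}$ is Gaussian and independent of $\Pi\nu$. Given its other entries, $W_i$ has variance $\sigma^2/[(\Theta^T\Theta)^{-1}]_{ii}$. Conditioning on fewer entries can only increase this variance. Among intervals of a given length, the one centered at the mean has the largest Gaussian probability. Revealing the $W_i$ one at a time gives part (a) of the theorem below.

*Random features and learned noise.* Now let $d<m$ and $\alpha=1$, and minimize $L$ over the model variance $\sigma^2$ as well as $\gamma$. Suppose the columns in a set $J_0$ are nonzero, spherically symmetric, and independent of one another and of the remaining data. We assume no model for $y$. We require only that the remaining columns are nonzero and that $y$ is not in their span.

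Almost surely $y$ is then outside the span of all $d$ columns. The loss diverges as $\sigma^2\to0$ or as any parameter tends to infinity, so its minimum is attained. For $J\subseteq J_0$, stationarity in $\sigma^2$ at the reduced minimizer says that

$$
Q=\Sigma_y^{-1}yy^T\Sigma_y^{-1}-\Sigma_y^{-1}
$$

has trace zero. The same identity underlies the asymptotic chi-square law of [13].

By interlacing, $Q$ has $m-1$ negative eigenvalues. Its eigenvalues are therefore a positive multiple of $1,-t_1,\dots,-t_{m-1}$, where $t_j>0$ and $\sum_jt_j=1$. Condition (2) reads $\Theta_i^TQ\Theta_i\le0$. Given the reduced problem, these events are independent for $i\in J$. With independent standard normal $Z_j$, each has probability

$$
\mathbb P\Big(Z_0^2\le\sum_jt_jZ_j^2\Big)=\mathbb E\operatorname{erf}\sqrt{\tfrac12\textstyle\sum_jt_jZ_j^2}.
$$

This is a concave symmetric function of $(t_j)$, so it is largest at equal weights. Its value there is $\theta_m$, the probability that a Student variable with $m-1$ degrees of freedom lies in $[-1,1]$. Jensen's inequality gives $\theta_m<\operatorname{erf}(1/\sqrt2)$.

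**Theorem 3.** *Let $E_J$ be the event that some global maximizer of the evidence discards every feature in $J$.*

*(a) In the model of Section 2, for every $J$,*

$$
\mathbb P(E_J)\le\prod_{i\in J}\operatorname{erf}\sqrt{\tfrac\alpha2\,\|\Theta_i\|^2\,[(\Theta^T\Theta)^{-1}]_{ii}}.
$$

*(b) With random features and learned noise as above, $\mathbb P(E_J)\le\theta_m^{|J|}$ for every $J\subseteq J_0$.*

By (1), part (a) is an equality for inactive terms of an orthogonal design. Part (b) shows that an unrelated isotropic feature is retained with probability above 31.7 percent, whatever the response and the other features.

Product bounds of this form imply tail bounds [7]. Suppose $\mathbb P(E_J)\le\theta^{|J|}$ for all subsets $J$ of $n$ given features, and let $N_0$ be the number of them discarded by a maximizer. Expanding the product gives $\mathbb E(1+t)^{N_0}\le(1+t\theta)^n$ for $t\ge0$. The binomial Chernoff bound then gives $\mathbb P(N_0\ge(\theta+\epsilon)n)\le e^{-2n\epsilon^2}$.

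## 5 Comparison

We next compare Theorem 1 with the best possible approximation by independent coordinates. The following statements are proved in Appendix D. Parts (a) and (b) hold for every choice of fixed point and every coupling.

**Proposition 4.**

*(a) For every design, with the canonical choice of $\rho$,*

$$
\liminf_{\min_i|\beta_i|\to\infty}\ \inf_Y\ \mathbb E\|\beta^*-Y\|^2\ge\frac k{8g},
$$

*where $Y$ ranges over random vectors with independent entries.*

*(b) For each $\alpha\ge1$ there is $c>0$ with the following property. For every $j\ge1$ and all large $n$, there is an instance of Theorem 1(b) with $d=jn$, $g=2$ and $j/4\le k\le j$ in which the selected support has expected Hamming distance at least $c\sqrt{kd}$ from every vector of independent decisions.*

*(c) For all large $g$, any constant valid in (23) is at least $e^{\alpha g/32}$.*

By (a) and (22), for bounded $g$ and strong signals, $k$ is the order of the squared distance from independence for each individual design. Part (b) shows that the rate in (23) is optimal. Part (c) shows that a statement about all fixed points requires an exponential constant.

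## 6 Examples

### 6.1 Equicorrelated Features

Let $\Theta^T\Theta=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^T$ with $0<\varrho<1$, and take $\rho_i=1-\varrho$. Then

$$
K=\frac{\varrho}{1-\varrho+d\varrho}\,\mathbf 1\mathbf 1^T,\qquad k<1,\qquad g=\frac1{1-\varrho}.
$$

The condition number of $\Theta^T\Theta$ grows linearly in $d$, but the error in Theorem 1(b) is $O(|J|^{-1/2})$. At low noise, or with random signs, the false positive rate is that of an orthogonal design up to this error. The false negative rate is that of orthogonal features with squared norm $1-\varrho$.

The shift in (21) is needed in general. Suppose a fraction $f\in(0,1)$ of the $\beta_i$ equal $\beta_0>0$ and the rest vanish. Then $b=\beta+\mu\mathbf 1$, and as $d\to\infty$, $\mu$ converges to the unique solution of

$$
\mu=f\,\bar h(\beta_0+\mu)+(1-f)\,\bar h(\mu).
$$

This solution is nonzero because $\bar h(\beta_0)>0$. The false positive rate converges to $1-F(\mu)$, which is strictly larger than the orthogonal rate.

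### 6.2 Features with Common Factors

Let $\Theta^T\Theta=\operatorname{diag}(\rho)+BB^T$, where $B$ has rank $j$. Then $K$ has $j$ nonzero eigenvalues, all in $(0,1)$, so $k\le j$. If $\alpha$ and the ratios $\|\Theta_i\|^2/\rho_i$ are bounded, Theorem 1(b) gives both rates with error $O(\sqrt{j/|J|})$. This holds for arbitrary loadings and signals. The thresholds of ARD thus adjust to the part of each feature that is not shared, although the algorithm is given neither $\rho$ nor $B$.

## 7 Discussion

The error rates found in [8] for ARD and its regularized variants extend to strongly correlated features, provided the partial correlations are small in total. The extension holds at every fixed point, so it does not depend on initialization or on finding a global optimum.

Several cases remain open. Theorem 1 requires full column rank and a prescribed noise variance, and its constant makes it most useful for large sets of features. When $k$ is comparable with $d$, the bound (24) does not tend to zero, and Theorem 3 gives only one-sided information about global optima. We have also not analyzed the sequential thresholding methods of [8], in which the design changes with the data after each pass.

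## Appendix A: Proof of Equation (7)

Let $E$ be the coordinate projection onto $\{i:\gamma_i\ge1\}$, and let $H=EKM^{1/2}$. The left side of (7) is $\|H\|_F^2$.

Since $M^{1/2}(V+\Gamma)M^{1/2}=I$ and $E\preceq\Gamma$, we have $\|EM^{1/2}\|\le1$ and $\|V^{1/2}M^{1/2}\|\le1$. Using $K=I-V$ gives $\|H\|\le1+\sqrt g\le2\sqrt g$.

Write $K=K_1+K_2$, where $K_1$ is the spectral part with eigenvalues above $1/2$. The rank of $K_1$ is at most $4k$. On the complementary subspace $V\succeq I/2$, so

$$
\|K_2M^{1/2}\|_F^2\le\|K_2V^{-1/2}\|_F^2\le2k.
$$

Let $\Pi$ project onto the range of $EK_1$. Then

$$
\|H\|_F^2=\|\Pi H\|_F^2+\|(I-\Pi)EK_2M^{1/2}\|_F^2\le4k\cdot4g+2k\le18gk.
$$

## Appendix B: Proof of Equation (12)

We use the Sudakov–Fernique inequality [1, Theorem 2.2.3]. If two Gaussian vectors have the same mean, and every difference of two entries has no larger variance in the first than in the second, then the first has no larger expected maximum. All processes below are continuous and vanish at the origin. The inequality extends to their suprema by monotone convergence over finite sets.

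Write $\psi_i[u,v]=\psi_i((Ku)_i,(Kv)_i)$ and $\Omega=\epsilon(\|u\|^2+\|v\|^2)$. Introduce an independent copy of the $\psi_i$ and independent uniform signs $\varepsilon_i$. Symmetrization, with half of $\Omega$ assigned to each copy, gives

$$
\mathbb ES\le\mathbb E\sup_{u,v}\Big\{2\sum_i\varepsilon_i\psi_i[u,v]-\Omega\Big\}.
$$

Let $f,f'$ be independent standard Gaussian vectors. Since $\mathbb E|f_i|=\sqrt{2/\pi}$, Jensen's inequality bounds the right side by

$$
\mathbb E\sup_{u,v}\Big\{\sqrt{2\pi}\sum_if_i\psi_i[u,v]-\Omega\Big\}.
$$

Condition on the $\psi_i$. The Lipschitz assumption and the Sudakov–Fernique inequality give

$$
\mathbb ES\le\mathbb E\sup_{u,v}\big\{\sqrt{2\pi}\,\ell\,(f^TKu+f'^TKv)-\Omega\big\}
=\frac{\pi\ell^2}{2\epsilon}\,\mathbb E\big(\|Kf\|^2+\|Kf'\|^2\big)=\frac{\pi\ell^2k}{\epsilon}.
$$

## Appendix C: Proof of Equations (10) and (20)

Here $b_i=\beta_i\mathbf 1\{|\beta_i|\ge R\}$ and $R=16ag^2/c_\alpha$. Given $s$, write

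$$
\bar h(b+s)-\bar h(b)=(H_0+H_1)s,
$$

where $H_0$ and $H_1$ are diagonal matrices of secant slopes, supported on $\{b_i=0\}$ and $\{b_i\ne0\}$ respectively. We set the slope to zero when $s_i=0$.

For $t>0$,

$$
\bar h(t)=\int_0^\infty h(x)\big(\phi(x-t)-\phi(x+t)\big)\,dx>0.
$$

Together with oddness and (8), this gives $0\preceq H_0\preceq(1-c_\alpha)I$. Since $K\preceq I$, we have $I-H_0^{1/2}KH_0^{1/2}\succeq c_\alpha I$. Hence

$$
(I-KH_0)^{-1}=I+KH_0^{1/2}\big(I-H_0^{1/2}KH_0^{1/2}\big)^{-1}H_0^{1/2}
$$

has norm at most $2g/c_\alpha$.

Now suppose $|b_i|\ge R$. If $|s_i|\ge R/2$, the secant slope is at most $4a/R$ in absolute value. Otherwise the segment from $b_i$ to $b_i+s_i$ lies in $|t|\ge R/2$, where

$$
|\bar h'(t)|\le\frac{16\alpha}{R^2}+\mathbb P(|Z|>R/4)\le\frac{32\alpha}{R^2}\le\frac{4a}R.
$$

Thus $\|KH_1\|\le4ag/R=c_\alpha/(4g)$. It follows that

$$
\|(I-KH_0-KH_1)s\|\ge\frac{c_\alpha}{4g}\|s\|,
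$$

which is (10).

Finally, $|b_i-\beta_i|\le R^2\min\{|\beta_i|,|\beta_i|^{-1}\}$ for $\beta_i\ne0$, and

$$
|\bar h(t)|\le\frac{2\alpha}{|t|}+a\,\mathbb P(|Z|>|t|/2)\le\frac{4\alpha}{|t|}.
$$

Therefore $\|b-\beta\|^2\le R^4\omega$ and $\|K\bar h(b)\|^2\le16\alpha^2g^2\omega$. This proves (20).

## Appendix D: Proof of Proposition 4

*Part (a).* By (4), $|r_i|\le a\sqrt g$, $\beta^*=z-Vr$, and $|r_i\beta_i^*|=\alpha\gamma_iM_{ii}\le\alpha$. Hence $r\to0$ boundedly as $\min_i|\beta_i|\to\infty$, and $\mathbb E\|\beta^*-z\|^2\to0$. It suffices to bound $\mathbb E\|z-Y\|^2$ for square integrable $Y$.

In $L^2$, the variables $f_i=z_i-\beta_i$ are unit vectors with Gram matrix $V$. The centered entries of $Y$ are orthogonal, so they are multiples of orthonormal vectors $o_i$. Choose the signs so that $\langle f_i,o_i\rangle\ge0$. Then

$$
\mathbb E(z_i-Y_i)^2\ge1-\langle f_i,o_i\rangle^2\ge\tfrac12\|f_i-o_i\|_{L^2}^2.
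$$

Let $\mathcal F,\mathcal O:\mathbb R^d\to L^2$ have columns $f_i$ and $o_i$. The identity

$$
V-I=\mathcal F^*(\mathcal F-\mathcal O)+(\mathcal F-\mathcal O)^*\mathcal O
$$

gives $k\le(\sqrt g+1)^2\sum_i\|f_i-o_i\|_{L^2}^2\le8g\,\mathbb E\|z-Y\|^2$.

*Part (b).* First take $d=n$ and $G=I+\mathbf 1\mathbf 1^T$, so that $K=\mathbf 1\mathbf 1^T/(n+1)$. Let $b=b_0\mathbf 1$ and define $\beta$ by (21).

At any fixed point, $x=X+\delta\mathbf 1$ and $q_i=q$ for scalars $\delta$ and $q$. By (11) and (17), $\delta=O_P(n^{-1/2})$ and $q=O_P(n^{-1})$. Write $\bar\eta(t)=t-\bar h(t)$. Averaging (11) over the coordinates and using (9) gives

$$
\frac1n\sum_i\eta(X_i+\delta)=\bar\eta(b_0)+O_P(n^{-1}).
$$

Bounded translates of $\eta$ form a Donsker class, as do indicators of intervals. In such a class, a random change of the function that tends to zero in $L^2$ changes the normalized empirical process by $o_P(1)$ [10, Lemma 19.24]. Consequently,

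$$
\delta=-\frac1{n\bar\eta'(b_0)}\sum_i\big(\eta(X_i)-\bar\eta(b_0)\big)+o_P(n^{-1/2}).
$$

With $B_i=\mathbf 1\{|X_i|\le a\}$, the number of discarded features is likewise

$$
N_0=\sum_iB_i+nF'(b_0)\,\delta+o_P(\sqrt n).
$$

Thus $(N_0-nF(b_0))/\sqrt n$ is asymptotically normal with variance $\operatorname{Var}(B_1-\theta\eta(X_1))$, where $\theta=F'(b_0)/\bar\eta'(b_0)$. Since $B_1\eta(X_1)=0$, this variance differs from $\operatorname{Var}B_1$ by

$$
\theta\big(\theta\operatorname{Var}\eta(X_1)+2F(b_0)\bar\eta(b_0)\big).
$$

As $b_0\to\infty$, we have $\theta\sim-\phi(b_0-a)$, $\operatorname{Var}\eta(X_1)\to1$ and $F(b_0)\bar\eta(b_0)\sim\phi(b_0-a)$. Fix $b_0$ large enough that the difference is nonzero.

Suppose that, along a subsequence, independent indicators $B_i'$ were within expected Hamming distance $o(\sqrt n)$ of the indicators $\mathbf 1\{\gamma_i=0\}$. By (24), $\sum_i|\mathbb EB_i'-F(b_0)|=O(\sqrt n)$. After centering and division by $\sqrt n$, the sum of the $B_i'$ would then be asymptotically normal with variance $\operatorname{Var}B_1$. This contradicts $\sum_iB_i'=N_0+o_P(\sqrt n)$.

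The distance is therefore at least $c\sqrt n$ for large $n$, uniformly over couplings and over randomized choices of fixed point. Now take $j$ mutually orthogonal copies of this design. Conditions (4) separate over the copies, so the distance is at least $cj\sqrt n\ge c\sqrt{kd}$.

*Part (c).* Take $\beta=0$, $G=I+(g-1)\mathbf 1\mathbf 1^T$ and $d=\lfloor e^{\alpha g/8}/4\rfloor$. Then $b=0$ and $k<1$. By (4), $\gamma=0$ is a fixed point when $\max_i|(Gz)_i|\le a\sqrt g$.

The vector $Gz$ has the law of $(Z_i+\sqrt{g-1}\,Z_0)_{i\le d}$, with independent standard normal $Z_i$. This event therefore has probability at least

$$
\mathbb P(|Z_0|\le1/2)\,\big(1-2de^{-\alpha g/8}\big)\ge0.19.
$$

Let $f=1-F(0)\ge e^{-2\alpha}$. For large $g$, Chebyshev's inequality shows that at least $df/2$ of the $|w_i|$ exceed $a$, with probability at least $0.99$. The left side of (23), with $J$ containing all features, is then at least $0.09\,df$. Hence $C\ge0.09f\sqrt d$, which exceeds $e^{\alpha g/32}$ for large $g$.
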